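# A Short Convergence Proof for Kernel Q-learning with Continuous States and Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Carden (2014): on compact state and action spaces, Q-learning with Nadaraya-Watson smoothing and a small enough bandwidth eventually stays, with probability one, uniformly within a prescribed tolerance of the optimal Q-value function. The original proof uses an auxiliary decision process, seven lemmas, and a uniform consistency theorem for kernel regression. The proof given here uses one inequality for weighted averages and the strong law for martingales with bounded increments. It needs no differentiability and bounds the limiting error explicitly. A separate argument shows that it is enough for every open set to be visited infinitely often.

## 1. Introduction

In a Markov Decision Process (MDP), a controller repeatedly observes a state, selects an action, collects a random reward, and is moved to a random new state. Q-learning (Watkins & Dayan, 1992) estimates from experience the best discounted reward available from each state-action pair. For finite MDPs, Watkins and Dayan proved convergence by building from the data a second MDP, the Action Replay Process. The elementary account of Regehr and Ayoub (2021) keeps this device, while Tsitsiklis (1994) and Jaakkola, Jordan, and Singh (1994) use stochastic approximation.

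On a continuous space, each observation must also inform the estimates at nearby points. Ormoneit and Sen (2002) achieved this by kernel smoothing, with finitely many actions. Carden (2014) gave a sequential kernel algorithm that also allows continuous actions. His proof of its convergence constructs a continuous Action Replay Process, controls the rate at which that process descends through its levels, and truncates the horizon. It then shows, through a theorem of Hansen (2008), that the rewards and transitions of the process approach the true ones, and finally compares the values of two nearby MDPs.

We know of no other proof of Carden's theorem, and the closest later work concerns related algorithms. Wang (2026) proves almost sure uniform convergence for a clipped algorithm with a strictly positive kernel, assuming uniform ergodicity and using a differential equation in a Banach space. Zhao and Lai (2023) obtain rates for a nearest neighbor algorithm that has finitely many actions and discards old samples. Their argument is the nearest to ours, since it bounds the current error by earlier errors and a uniform noise term.

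The purpose of this paper is to prove Carden's theorem directly, without estimating any model. The ingredients are familiar. Measuring the noise at the optimal value function, rather than at the current estimate, is an idea found in Szepesvári and Littman (1999) and Wainwright (2019). Delattre and Gaïffas (2011) use martingale structure in place of mixing for kernel regression. The passage from pointwise to uniform convergence by a finite net is classical, and Wang (2026) also uses it.

Sections 2 and 3 describe the process and the algorithm, and Section 4 states the theorem. Section 5 contains the entire proof. Section 6, on which that proof does not depend, examines the exploration assumption. Section 7 concludes.

## 2. Description of the Decision Process

The state space $S$ and action space $A$ are nonempty compact subsets of Euclidean spaces. Write $X=S\times A\subset\mathbb R^d$ and $x=(s,a)$. Distances are taken in the maximum norm $|\cdot|$, open subsets of $X$ are relatively open, and $\|\cdot\|$ is the supremum norm of a function.

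At the pair $x$, the controller receives a random reward $R(x)$ with mean $\bar r(x)$, and the next state is drawn from a Borel transition kernel $P(x,\cdot)$. Fix a discount factor $0<\gamma<1$. A policy is a Borel map $\pi:S\to A$, and its value is

$$V^\pi(s)=E\Big[\sum_{t\ge0}\gamma^tR(s_t,\pi(s_t))\,\Big|\,s_0=s\Big].$$

The optimal values are

$$V^*(s)=\sup_\pi V^\pi(s),\qquad Q^*(x)=\bar r(x)+\gamma\int_S V^*(u)\,P(x,du).\tag{1}$$

Lemma 1 will show that $V^*$ is continuous, so the integral is defined.

## 3. Description of Algorithm

### 3.1 Kernel Weights

Let $K:\mathbb R^d\to[0,\infty)$ be a Lipschitz function with $K(v)=0$ for $|v|>L$. Such a function is bounded and integrable, so this is equivalent to Carden's conditions KI–KIV. We also take $K(0)>0$. Carden does not list this condition but uses it in the proof of his Lemma 2, and KI–KIV alone would admit $K\equiv0$.

For a bandwidth $h>0$, let $K_h(v)=h^{-1}K(v/h)$. Given the visited pairs $x_1,x_2,\dots$, set

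$$w_j(x)=K_h(x-x_j),\qquad W_n(x)=\sum_{j=1}^nw_j(x).$$

### 3.2 The Algorithm

At iteration $n$ the controller is in state $s_n$ and selects $a_n$ by any exploration rule, which may be randomized and may depend on the past. It observes a reward $r_n$ and a next state $u_n=s_{n+1}$. Put $x_n=(s_n,a_n)$, and let $\mathcal F_{n-1}$ be the history up to and including the choice of $x_n$. The Markov property says that, given $\mathcal F_{n-1}$, the reward $r_n$ is distributed as $R(x_n)$ and $u_n$ has law $P(x_n,\cdot)$.

Starting from $\widehat Q_{h,0}=0$, the algorithm computes

$$y_n=r_n+\gamma\sup_{a\in A}\widehat Q_{h,n-1}(u_n,a),\qquad \widehat Q_{h,n}=(1-\alpha_n)\widehat Q_{h,n-1}+\alpha_ny_n,\tag{2}$$

where $\alpha_n=w_n/W_n$ and $0/0$ means $0$. Multiplying the update by $W_n$ gives $W_n\widehat Q_{h,n}=W_{n-1}\widehat Q_{h,n-1}+w_ny_n$. Hence

$$\widehat Q_{h,n}(x)=\frac{\sum_{j=1}^nw_j(x)\,y_j}{W_n(x)}.\tag{3}$$

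## 4. Statement of Theorem

Let $N_n(U)$ be the number of $j\le n$ with $x_j\in U$. The assumptions are as follows.

**AI.** For each nonempty open $U\subset X$, with probability one, $\liminf_nN_n(U)/n>0$.

**AII.** There is a constant $C_0$ with $|R(x)|\le C_0$ for all $x$.

**AIII.** The mean reward $\bar r$ is continuous.

**AIV.** For each continuous $g:S\to\mathbb R$, the function $x\mapsto\int g(u)\,P(x,du)$ is continuous.

Assumption AII is Carden's. His AIII and AIV are stronger than ours, since they require Lipschitz continuity and conditions on second derivatives.

His AI says that the sampled pair has a smooth, everywhere positive density $f$. As in his Lemma 2, this is understood to give every nonempty open set positive mass. The dependence between iterations is left implicit, but some restriction has to be intended: if only the marginal laws are constrained, the theorem is false (Section 6.1). His proof supplies the restriction by invoking Hansen (2008), whose data are stationary and strongly mixing. For such data, and indeed for any stationary ergodic sequence, the ergodic theorem gives $N_n(U)/n\to\int_Uf>0$ almost surely. Our AI is therefore weaker than the assumption he uses. It also allows nonstationary exploration.

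Let $\omega(t)=\sup\{|Q^*(x)-Q^*(x')|:x,x'\in X,\ |x-x'|\le t\}$.

**Theorem 1.** *Let $K$ be as in Section 3.1, and let AI–AIV hold. Then $\omega(t)\to0$ as $t\to0$, and for each $h>0$, with probability one,*

$$\limsup_{n\to\infty}\|\widehat Q_{h,n}-Q^*\|\le\frac{\omega(Lh)}{1-\gamma}.\tag{4}$$

*Consequently, on one event of probability one, every $\epsilon>0$ admits a deterministic bandwidth $h=h(\epsilon)$ and a finite random $N$ with*

$$\sup_{(s,a)\in S\times A}|\widehat Q_{h,n}(s,a)-Q^*(s,a)|<\epsilon\qquad\text{for all }n>N.\tag{5}$$

Statement (5) is Carden's conclusion. If exploration depends on $h$, each bandwidth has its own run, AI is assumed for each, and the runs may be coupled in any way. Under Carden's Lipschitz assumptions, (1) shows that $Q^*$ is Lipschitz, so the bound in (4) is $O(h)$.

## 5. Lemmas and Proof of Theorem

The proof has three steps.

1. The function $Q^*$ is continuous and satisfies Bellman's equation.
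2. The sampling noise, measured at $Q^*$, averages to zero uniformly on $X$.
3. Apart from this noise, the error at time $n$ is at most $\omega(Lh)$ plus $\gamma$ times an average of earlier errors. Taking the upper limit gives (4).

The only limit theorem needed is the following. *If a martingale starts at $M_0=0$ and has increments bounded by a constant $b$, then $M_n/n\to0$ almost surely.* It follows from the Borel-Cantelli lemma and the inequality $\Pr(|M_n|\ge nt)\le2e^{-nt^2/(2b^2)}$ (Azuma, 1967).

### 5.1 Lemmas

The first lemma is standard discounted dynamic programming (compare Blackwell, 1965). Its proof is included for completeness.

**Lemma 1.** *The functions $V^*$ and $Q^*$ are continuous, and $V^*(s)=\max_aQ^*(s,a)$.*

*Proof.* If $q\in C(X)$, then $\max_aq(\cdot,a)$ is continuous, because $q$ is uniformly continuous. By AIII and AIV,

$$(Tq)(x)=\bar r(x)+\gamma\int\max_aq(u,a)\,P(x,du)$$

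maps $C(X)$ into itself, and $\|Tq-Tq'\|\le\gamma\|q-q'\|$. Let $q$ be the fixed point of this contraction and let $v=\max_aq(\cdot,a)$. It suffices to show that $v=V^*$, since then $q=Q^*$ by (1).

For any policy $\pi$, iterating $q=Tq$ along its trajectory gives

$$v(s)-V^\pi(s)=E\Big[\sum_{t\ge0}\gamma^t\big(v(s_t)-q(s_t,\pi(s_t))\big)\,\Big|\,s_0=s\Big]\ge0.$$

Given $\eta>0$, uniform continuity provides a finite list of actions that contains, for every $s$, an action $a$ with $q(s,a)\ge v(s)-\eta$. Choosing the first such action defines a Borel policy, for which the expectation above is at most $\eta/(1-\gamma)$. Thus $v=V^*$. $\square$

Now define the noise and its weighted sum:

$$\xi_j=r_j+\gamma V^*(u_j)-Q^*(x_j),\qquad M_n(x)=\sum_{j=1}^nw_j(x)\,\xi_j.$$

By (1) and the Markov property, $E[\xi_j\mid\mathcal F_{j-1}]=0$. By AII, $|\xi_j|\le2B$, where $B=C_0/(1-\gamma)$. The second lemma says that the total weight grows and dominates the noise.

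**Lemma 2.** *With probability one, $\inf_{x\in X}W_n(x)\to\infty$ and $\sup_{x\in X}|M_n(x)|/W_n(x)\to0$.*

*Proof.* Choose $\rho,\kappa>0$ such that $K_h(v)\ge\kappa$ for $|v|\le\rho$. Cover $X$ by finitely many nonempty open sets $U_i$ of diameter at most $\rho$. Then

$$\inf_{x\in X}W_n(x)\ge\kappa\min_iN_n(U_i).\tag{6}$$

By AI, there is almost surely a random $c>0$ such that the right side is at least $cn$ for all large $n$. It remains to show that $\|M_n\|/n\to0$.

For fixed $x$, the weight $w_j(x)$ is $\mathcal F_{j-1}$-measurable and at most $\|K_h\|$, so $M_n(x)$ is a martingale with bounded increments. Hence, almost surely, $M_n(x)/n\to0$ at every point of a fixed countable dense subset of $X$. The functions $M_n/n$ all have Lipschitz constant at most $\lambda=2B\operatorname{Lip}(K_h)$. For each $\eta>0$ the dense subset contains a finite $\eta$-net of $X$, so $\limsup_n\|M_n\|/n\le\lambda\eta$. Let $\eta\to0$. $\square$

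### 5.2 Proof of Theorem

*Proof.* Fix $h$ and a sample path on which Lemma 2 holds. Since $C_0+\gamma B=B$, induction in (2) gives $\|\widehat Q_{h,n}\|\le B$. The errors $e_n=\|\widehat Q_{h,n}-Q^*\|$ are therefore bounded. Let $\bar e=\limsup_ne_n$.

By Lemma 1 and the definitions of $y_j$ and $\xi_j$,

$$y_j-Q^*(x)=\xi_j+\big[Q^*(x_j)-Q^*(x)\big]+\gamma\Big[\sup_a\widehat Q_{h,j-1}(u_j,a)-\sup_aQ^*(u_j,a)\Big].$$

If $w_j(x)>0$, then $|x-x_j|\le Lh$, so the first bracket has absolute value at most $\omega(Lh)$. The second has absolute value at most $e_{j-1}$. Averaging as in (3) gives, for all large $n$ and all $x$,

$$|\widehat Q_{h,n}(x)-Q^*(x)|\le\frac{|M_n(x)|}{W_n(x)}+\omega(Lh)+\gamma\,\frac{\sum_{j=1}^nw_j(x)\,e_{j-1}}{W_n(x)}.\tag{7}$$

The first term on the right tends to zero uniformly. Fix $m$. In the last fraction, the terms with $j\le m$ contribute at most $\|K_h\|(e_0+\dots+e_{m-1})/\inf_xW_n(x)$, which tends to zero. The remaining terms contribute at most $\sup_{j\ge m}e_j$. Take the supremum over $x$ in (7), let $n\to\infty$, and then let $m\to\infty$. The result is

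$$\bar e\le\omega(Lh)+\gamma\bar e,$$

which is (4).

Finally, $Q^*$ is continuous on a compact set, so $\omega(t)\to0$ as $t\to0$. With probability one, (4) holds for all $h\in\{1,\frac12,\frac13,\dots\}$ at once. Given $\epsilon$, any such $h$ with $\omega(Lh)<(1-\gamma)\epsilon$ yields (5). $\square$

## 6. Examination of the Exploration Assumption

Theorem 1 is now proved. Because Carden's AI needs interpretation, this section determines how much exploration the conclusion requires.

### 6.1 What Is Necessary

A positive marginal density is not enough. Take $S=[0,1]\cup[2,3]$ and $A=[0,1]$. Draw $s_1$ and all actions independently and uniformly, and draw each new state uniformly from the interval containing the current one. Let the reward be $0$ on the first interval and $1$ on the second. Every $x_n$ is uniform on $X$, and Carden's Lipschitz and smoothness conditions hold. Yet with probability $1/2$ the run stays in the first interval. In that case $\widehat Q_{h,n}\equiv0$ for all $h$ and $n$, whereas $Q^*=1/(1-\gamma)$ over the second interval.

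More generally, suppose $X$ has no isolated points and exploration ignores the rewards and the bandwidth. Suppose also that, with positive probability, some nonempty open set is visited only finitely often. Deleting those visits and using a countable base, we find a fixed ball of $X$ that with positive probability is never visited. Take as reward a smooth nonnegative bump supported in this ball. On that event $\widehat Q_{h,n}\equiv0$, while $Q^*\ge\bar r$, so (5) fails. In this setting, a theorem valid for all smooth rewards must assume that every nonempty open set is visited infinitely often.

### 6.2 What Is Sufficient

Infinitely many visits are also enough, however rare they are. Only Lemma 2 needs a different proof. The argument combines two standard methods, chaining with brackets (Ossiander, 1987) and exponential supermartingales. It uses Ville's inequality: a nonnegative supermartingale satisfies $\Pr(\sup_nZ_n\ge t)\le E[Z_0]/t$ (see Howard, Ramdas, McAuliffe, & Sekhon, 2020).

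**Theorem 2.** *Let $K$ be as in Section 3.1, let AII–AIV hold, and fix $h>0$. Then (4) holds almost surely on the event that $\inf_{x\in X}W_n(x)\to\infty$. In particular, Theorem 1 remains true if AI only requires every nonempty open set to be visited infinitely often with probability one.*

*Proof.* The second assertion follows from the first and (6). For the first, it suffices to prove that for each $\delta\in(0,1]$, almost surely,

$$\sup_{n}\,\sup_{x\in X}\big(|M_n(x)|-\delta W_n(x)\big)<\infty.\tag{8}$$

Indeed, taking $\delta=1,\frac12,\dots$ gives the conclusions of Lemma 2 on the stated event, and Section 5.2 then applies unchanged. We use only that the $\xi_j$ are bounded martingale differences. By scaling and symmetry, we may assume $|\xi_j|\le1$ and omit the absolute value in (8).

Enclose $X$ in a half-open cube, and let $\mathcal D_k$ consist of its $2^{dk}$ dyadic subcubes of generation $k$. For $C\in\mathcal D_k$ with parent $C'$, define $v_j^C$ by

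$$\inf_Cw_j-\inf_{C'}w_j=\Lambda2^{-k}v_j^C,$$

omitting the second infimum when $k=0$. Since $K_h$ is nonnegative, bounded and Lipschitz, a deterministic $\Lambda$ can be chosen so that all $v_j^C$ lie in $[0,1]$. Each $v_j^C$ is $\mathcal F_{j-1}$-measurable. If $C_k(x)$ is the cube of $\mathcal D_k$ containing $x$, then telescoping and continuity give

$$w_j(x)=\Lambda\sum_{k\ge0}2^{-k}v_j^{C_k(x)}.$$

Put $Y_n^C=\sum_{j\le n}v_j^C(\xi_j-\delta)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$E\big[\exp(\delta v_j^C\xi_j)\mid\mathcal F_{j-1}\big]\le1+\delta^2v_j^C\le\exp(\delta^2v_j^C).$$

Thus each $\exp(\delta Y_n^C)$ is a nonnegative supermartingale, and so is

$$Z_n=\sum_{k\ge0}4^{-dk}\sum_{C\in\mathcal D_k}\exp(\delta Y_n^C).$$

As $Z_0\le2$, Ville's inequality shows that $Z=\sup_nZ_n$ is almost surely finite. For every $n$ and every $C\in\mathcal D_k$ we have $\delta Y_n^C\le\log Z+dk\log4$. Therefore

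$$M_n(x)-\delta W_n(x)=\Lambda\sum_{k\ge0}2^{-k}Y_n^{C_k(x)}\le\frac\Lambda\delta\sum_{k\ge0}2^{-k}(\log Z+dk\log4).$$

The right side is finite and depends on neither $n$ nor $x$. $\square$

## 7. Conclusion

Carden's estimate is a weighted average of targets. Each target differs from the optimal value by a martingale difference, a bias controlled by the bandwidth, and at most $\gamma$ times an earlier error. Convergence follows from this decomposition without a replay process or a consistency theorem for kernel regression. It requires only continuity of the model, and it persists when open sets are merely visited infinitely often, the continuous counterpart of the exploration condition for finite Q-learning. As in the original theorem, the bandwidth is fixed during each run. Decreasing bandwidths and finite-time rates are not treated here.
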